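# The Dual MDP of a Stochastic Game with Potentials: A Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Mguni et al. (2021) asserts that a continuous stochastic potential game with state transitivity has a Nash equilibrium in pure Markov strategies, found by solving a dual Markov decision process (MDP). We do not prove that statement, because it is false. In this paper, we give a two-agent game with polynomial data that has no pure Markov equilibrium from any initial distribution. We then give a one-page proof of a corrected theorem. Value iteration solves the dual MDP, and the optimal play is always the outcome of a pure Nash equilibrium in trigger strategies. The optimal policy itself is a Markov perfect equilibrium up to an explicit, sharp error. The error bound vanishes when each agent either cannot affect the transitions or has reward equal to the potential plus a constant. We show that this condition is also necessary if the original conclusion is to hold for every potential.

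## 1. Introduction

Drivers sharing a road network and firms sharing a market pursue separate goals in an environment that they jointly move. Such systems are modelled by nonzero-sum stochastic games (SGs), whose Nash equilibria (NE) are in general hard to compute. It is therefore useful to know when an NE can be found by solving a single optimisation problem.

Mguni et al. (2021) propose such a reduction for continuous stochastic potential games (c-SPGs) satisfying a condition called state transitivity. Their *dual MDP* has the dynamics of the game and the stage potential as its reward. Their Theorem 1 contains three assertions:

- **(a)** Value iteration converges to the optimal value of the dual MDP.
- **(b)** An optimal policy of the dual MDP is a Markov perfect equilibrium (MPE) of the game.
- **(c)** The game has an NE in pure Markov strategies.

Assertion (a) is classical dynamic programming. Assertions (b) and (c) are false, so the theorem has no proof at its stated strength. The failure of (b) was pointed out by Fardno and Zahedi (2024).

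In this paper, we refute (b) and (c) with a single example and give a short proof of what remains true. There are two ways to repair the statement. One may keep the class of games and drop the word "Markov". Alternatively, one may keep the conclusion and add a condition on the game, which we identify exactly. Both repairs follow from one identity between value functions. The proof needs no backward induction on finite-horizon games and no separate passage to the infinite horizon, and it relies on no result of Mguni et al.

Sec. 2 reviews earlier work and Sec. 3 sets up the model. Sec. 4 states the corrected theorem. Sec. 5 gives the counterexample and shows that the corrections are needed. All proofs are in the Supplementary Material.

## 2. Related Work

Potential games were studied systematically by Monderer and Shapley (1996). The splitting of their payoffs into a common term and a dummy term is standard (Slade, 1994; Ui, 2000). Mguni et al. (2021, Lemma C) extend it to state transitive games, and we reprove it in three lines.

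The closest work is that of Fardno and Zahedi (2024), who give a state transitive game in which the solution of the dual MDP is not an equilibrium. We describe their note from memory and have not checked our description against its text. As we recall it, the potential makes one agent's action track the state, so that the other agent's dummy term becomes a reward for moving the state. We borrow this device. Our example adds that no pure Markov equilibrium need exist at all, whether or not it solves the dual MDP.

Leonardos et al. (2021, Example 1) place matching pennies in the transitions to obtain a game with potential stage games and no deterministic equilibrium. We borrow this idea too, although their game is not state transitive. They also give sufficient conditions for the value functions to admit a potential, including action-independent transitions. The zero-error case of our Theorem 1(iii) is an agent-by-agent form of such conditions, and we do not claim it as new. Zhang et al. (2021, Appendix B) show that a multi-stage prisoner's dilemma need not admit a potential at the level of value functions.

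Guo et al. (2023) show that maximisers of approximate potentials are approximate equilibria. Theorem 1(iii) is a statement of this kind with the best constant for the present class. Its total variation estimate is a standard one, in the spirit of Kakade and Langford (2002). Trigger strategies come from the theory of repeated games (Friedman, 1971), and the dynamic programming argument goes back to Blackwell (1965).

## 3. Continuous Stochastic Potential Games

**Continuous Stochastic Games.** An SG $\mathcal G$ has agents $i\in\{1,\dots,N\}$, a state space $\mathcal S$, joint actions $a=(a^i,a^{-i})\in\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P(\cdot|s,a)$, expected rewards $R_i(s,a)$ and a discount factor $\gamma\in(0,1)$. The regularity assumptions are stated in Sec. A.

A *strategy* chooses an action, possibly at random, given the current state and all earlier states and joint actions. It is *Markov* if it uses only the current state and the time, *stationary* if it uses only the current state, and *pure* if it does not randomise. Under a profile $\pi$ of strategies, agent $i$ has value
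$$v_i^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^tR_i(s_t,a_t).$$

**Continuous Stochastic Potential Games.** The following are the two structural hypotheses of Mguni et al.

**Definition 1.** $\mathcal G$ is a *c-SPG* with potential $\phi$ if, for all $i,s,a,b^i$,
$$R_i(s,a)-R_i(s,(b^i,a^{-i}))=\phi(s,a)-\phi(s,(b^i,a^{-i})).$$

**Definition 2.** The c-SPG is *state transitive* if, for all $i,s,s',a$,
$$R_i(s,a)-R_i(s',a)=\phi(s,a)-\phi(s',a).$$

**Lemma 1.** *Definitions 1 and 2 hold if and only if there are functions $F_i$, called dummy terms, such that*
$$R_i(s,a)=\phi(s,a)+F_i(a^{-i}).$$

### 3.1 Link to Potential Games and Discussion

Summing Lemma 1 along the play gives, for every profile $\pi$,
$$v_i^\pi=B^\pi+D_i^\pi,\tag{1}$$
where
$$B^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t),\qquad D_i^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^tF_i(a_t^{-i}).$$
At a maximiser of $B$, a deviation by agent $i$ can therefore pay only by raising $D_i$.

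In a one-shot game this is impossible. In an SG, agent $i$ can move the state, and the other agents react to the state. The original proof fails at this point. In proving their Proposition 4, Mguni et al. infer that the discounted dummy term is independent of the state because $F_i$ is. However, the quantity being summed is $F_i(\pi_{-i}(s_t))$, which depends on the state through $\pi_{-i}$.

## 4. Planning in c-Stochastic Potential Games

**Definition 3.** A profile is an *NE from an initial distribution* $\mu$ if no agent $i$ can increase $\int v_i\,d\mu$ by changing only its own strategy. An *MPE* is a Markov profile that is an NE from every state. A profile is *subgame perfect* if its continuation after every history is an NE.

Mguni et al. consider stationary strategies and deviations. The difference does not affect our results. Our positive results allow arbitrary deviations, and our negative results use only stationary deviations against stationary profiles.

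The dual MDP has action set $\mathcal A$, kernel $P$ and reward $\phi$. Its Bellman operator is
$$[T_\phi V](s)=\max_{a\in\mathcal A}\Big\{\phi(s,a)+\gamma\int V(s')\,P(ds'|s,a)\Big\}.$$

For each $i$, fix a minimiser $m^{-i}$ of $F_i$. The *trigger profile* of a pure stationary profile $\pi^\star$ is defined as follows. All agents follow $\pi^\star$ until some agent departs from it. If $i$ is the first to depart, with ties broken by index, the other agents play $m^{-i}$ from the next step onwards. Agent $i$'s own prescription remains $\pi_i^\star$.

Write $d(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ for the total variation distance. The size of agent $i$'s dummy term and its influence on the transitions are measured by
$$\omega_i=\max F_i-\min F_i,\qquad \delta_i=\sup_{s,a,b^i}d\big(P(\cdot|s,a),\,P(\cdot|s,(b^i,a^{-i}))\big).$$

We can now state the corrected theorem.

**Theorem 1.** *Let $\mathcal G$ be a state transitive c-SPG satisfying Assumptions A.1 and A.2.*

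*(i) There is a pure stationary profile $\pi^\star$ such that, for every test function $V$,*
$$\lim_{k\to\infty}T_\phi^kV=\sup_\pi B^\pi=B^{\pi^\star}.$$
*The convergence is uniform, and the supremum is over all profiles.*

*(ii) For any such $\pi^\star$, the trigger profile is a pure NE from every state, and it generates the same play as $\pi^\star$.*

*(iii) For any such $\pi^\star$, any agent $i$, any strategy $\pi_i$ and any state $s$,*
$$v_i^{(\pi_i,\pi^\star_{-i})}(s)-v_i^{\pi^\star}(s)\le\frac{\gamma\,\delta_i\,\omega_i}{(1-\gamma)(1-\gamma+\gamma\delta_i)}.\tag{2}$$
*In particular, assertions (a), (b) and (c) all hold if $\delta_i\omega_i=0$ for every $i$.*

By (1), parts (ii) and (iii) only require a bound on $D_i$. Against the trigger profile, a deviator receives the smallest possible dummy reward once it has departed. Against $\pi^\star$, its dummy reward changes only through the distribution of the state. Part (ii) holds for every discount factor, but it requires that actions be observed.

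## 5. Markov Equilibria in c-Stochastic Potential Games

We now show that the original statement is false and that the qualifications in Theorem 1 are needed.

**A Game with No Pure Markov Equilibrium.** Fix any $\gamma\in(0,1)$ and let $\mathcal S=[-1,1]$. Agent 1 chooses $u\in[0,1]$ and agent 2 chooses $(x,y)\in[-1,1]\times[0,1]$. Set
$$\phi=-(x-s)^2-(u-y)^2,\qquad R_1=\phi+\frac{6x}{\gamma},\qquad R_2=\phi,\tag{3}$$
and let the next state have density
$$p(s'|s,a)=\tfrac12\big(1+(u-y)^2s'\big),\qquad s'\in[-1,1].\tag{4}$$
By Lemma 1, this is a state transitive c-SPG. Its state and action sets are compact and convex, and its rewards and transition density are polynomials. It therefore meets our assumptions, as well as the boundedness and smoothness assumptions of Mguni et al. The dual MDP has optimal value $0$, attained by playing $x=s$ and $u=y$.

**Theorem 2.** *In the game (3)–(4), let $\mu$ be any initial distribution.*

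*(i) Every Markov NE $\pi$ from $\mu$, pure or mixed, has $\int B^\pi d\mu\le-1/4$. Hence none is optimal for the dual MDP.*

*(ii) There is no pure Markov NE from $\mu$.*

*(iii) There is no pure subgame perfect equilibrium, even in history-dependent strategies.*

Agent 2 wants to report the state through $x$ and to match $u$ with $y$. Agent 1 is paid for high reports, so it wants a mismatch, which pushes the state upwards. Parts (i) and (ii) refute assertions (b) and (c). Parts (ii) and (iii) show that the pure equilibrium of Theorem 1(ii) cannot in general be made Markov or subgame perfect.

**Sharpness.** Neither the bound nor the condition in Theorem 1(iii) can be improved, in the following senses.

**Proposition 1.** *For all $\gamma\in(0,1)$, $\delta_i\in[0,1]$ and $\omega_i\ge0$, the right-hand side of (2) cannot be replaced by a smaller number.*

**Theorem 3.** *Fix $\mathcal S$ and $\mathcal A$ as in A.1, a discount factor $\gamma$, a kernel $P$ satisfying A.2(a), and continuous dummy terms $F_1,\dots,F_N$. The following are equivalent.*

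*(i) For every potential $\phi$ satisfying A.1, every optimal pure stationary policy of the dual MDP is an MPE of the game with rewards $R_i=\phi+F_i$.*

*(ii) $\delta_i\omega_i=0$ for every $i$.*

Any weaker sufficient condition must therefore involve the potential itself. The potentials in Theorem 3 need only be measurable in the state, which is no restriction when $\mathcal S$ is finite.

## 6. Conclusion

State transitivity removes the state from each agent's dummy reward, but not from the other agents' policies. As a result, the dual MDP need not yield a Markov equilibrium, and a pure one may not exist. The dual MDP does always yield a pure NE in trigger strategies, and a stationary profile whose equilibrium error is bounded by (2). A method that solves the dual MDP exactly inherits these two guarantees. It is guaranteed to find an exact MPE for every potential precisely when $\delta_i\omega_i=0$ for all agents.

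## References

Aliprantis, C. D. and Border, K. C. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.

Blackwell, D. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

Fardno, F. and Zahedi, S. M. Beyond theorems: A counterexample to potential Markov game criteria. arXiv preprint, 2024.

Friedman, J. W. A non-cooperative equilibrium for supergames. *Review of Economic Studies*, 38:1–12, 1971.

Guo, X., Li, X., Maheshwari, C., Sastry, S. and Wu, M. Markov α-potential games. arXiv:2305.12553, 2023.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Leonardos, S., Overman, W., Panageas, I. and Piliouras, G. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

Mguni, D., Wu, Y., Du, Y., Yang, Y., Wang, Z., Li, M., Wen, Y., Jennings, J. and Wang, J. Learning in nonzero-sum stochastic games with potentials. *ICML*, 2021. arXiv:2103.09284.

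Monderer, D. and Shapley, L. S. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.

Slade, M. E. What does an oligopoly maximize? *Journal of Industrial Economics*, 42:45–61, 1994.

Ui, T. A Shapley value representation of potential games. *Games and Economic Behavior*, 31:121–135, 2000.

Zhang, R., Ren, Z. and Li, N. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198, 2021.

---

# Supplementary Material

Sec. A lists the regularity assumptions and Sec. B contains the proofs.

## A. Assumptions

**Assumption A.1.** $\mathcal S$ is a Borel subset of a Polish space, and each $\mathcal A_i$ is a nonempty compact subset of a Euclidean space. The kernel $P$ and all strategies are Borel. The functions $\phi$ and $R_i$ are bounded, Borel and continuous in $a$.

**Assumption A.2.** One of the following holds.

- **(a)** For every bounded Borel $V$, the integral $\int V\,dP(\cdot|s,a)$ is continuous in $a$. The *test functions* are then the bounded Borel functions on $\mathcal S$.
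- **(b)** $\phi$ is continuous in $(s,a)$, and so is $\int V\,dP(\cdot|s,a)$ for every bounded continuous $V$. The *test functions* are then the bounded continuous functions on $\mathcal S$.

These are the usual conditions under which an MDP attains its optimum, a property that Mguni et al. use implicitly. They cover finite games and, when $\phi$ is continuous, continuous deterministic dynamics. In Theorem 1, Assumption A.2 is needed only for part (i).

## B. Proof of Theoretical Results

For a kernel $Q$ on $\mathcal S$, we write $QW(s)=\int W(s')Q(ds'|s)$ and $\mu Q=\int Q(\cdot|s)\mu(ds)$.

### B.1 Auxiliary Results

Besides Banach's fixed point theorem and basic measure theory, we use one textbook fact.

**Maximum theorem** (Aliprantis and Border, 2006, Theorems 17.31 and 18.19). *Let $\mathcal A$ be a nonempty compact metric space, and let $h:\mathcal S\times\mathcal A\to\mathbb R$ be Borel in $s$ and continuous in $a$. Then $s\mapsto\max_ah(s,a)$ is Borel, and the maximum is attained by a Borel map $\mathcal S\to\mathcal A$. If $h$ is jointly continuous, the maximum is continuous in $s$.*

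**Proof of Lemma 1.** Definition 1 says that $R_i-\phi$ does not depend on $a^i$. Definition 2 says that it does not depend on $s$. Together they say that it is a function of $a^{-i}$ alone. ∎

### B.2 Proof of Main Results

#### Proof of Theorem 1

*Part (i).* By the maximum theorem, $T_\phi$ maps test functions to test functions. It is monotone and satisfies $T_\phi(V+c)=T_\phi V+\gamma c$ for constants $c$, so it is a $\gamma$-contraction in the supremum norm. Hence $T_\phi^kV$ converges uniformly to the unique fixed point $B^\star$.

Let $\pi^\star:\mathcal S\to\mathcal A$ be a Borel map attaining the maximum in $T_\phi B^\star$. Its coordinates are pure stationary strategies. Under any profile $\pi$, the equation $B^\star=T_\phi B^\star$ gives
$$\mathbb E\,\phi(s_t,a_t)\le\mathbb E\,B^\star(s_t)-\gamma\,\mathbb E\,B^\star(s_{t+1}),$$
with equality under $\pi^\star$. Multiplying by $\gamma^t$ and summing yields $B^\pi\le B^\star=B^{\pi^\star}$.

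*Set-up for (ii) and (iii).* Fix an agent $i$, a deviation by that agent, and an initial state. Subtracting a constant from $R_i$, assume that $\min F_i=0$. Put
$$f(s)=F_i(\pi^\star_{-i}(s))\in[0,\omega_i],\qquad Q(\cdot|s)=P(\cdot|s,\pi^\star(s)).$$
Let $\mu_t$ be the law of $s_t$ under $\pi^\star$, so that $\mu_{t+1}=\mu_tQ$. The trigger profile generates the same play as $\pi^\star$, because nobody departs. By (1) and part (i), the gain from deviating against either profile is at most
$$\sum_{t\ge0}\gamma^t\Big(\mathbb E\,F_i(a_t^{-i})-\int f\,d\mu_t\Big),\tag{5}$$
where the expectation is taken under the deviation.

*Part (ii).* Let $\tau\le\infty$ be the first time at which $a^i_t\ne\pi_i^\star(s_t)$, and let $\kappa_t(E)=\Pr(s_t\in E,\ \tau\ge t)$. On the event $\{\tau\ge t+1\}$, the joint action at time $t$ is $\pi^\star(s_t)$. Hence $\kappa_{t+1}\le\kappa_tQ$. Since $\kappa_0=\mu_0$, we get $\kappa_t\le\mu_t$ for all $t$.

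The dummy reward at time $t$ is $f(s_t)$ if $\tau\ge t$, and $F_i(m^{-i})=0$ otherwise. Therefore
$$\mathbb E\,F_i(a_t^{-i})=\int f\,d\kappa_t\le\int f\,d\mu_t,$$
and (5) is at most $0$.

*Part (iii).* Let $\nu_t$ be the law of $s_t$ under $(\pi_i,\pi^\star_{-i})$, and let $d_t=d(\nu_t,\mu_t)$. The bracket in (5) equals $\int f\,d(\nu_t-\mu_t)$, which is at most $\omega_id_t$.

We have $\nu_{t+1}=\nu_tQ_t$, where $Q_t(\cdot|s)$ averages $P(\cdot|s,(a^i,\pi^\star_{-i}(s)))$ over the conditional law of $a_t^i$ given $s_t=s$. Thus $d(Q_t(\cdot|s),Q(\cdot|s))\le\delta_i$.

Split each of $\mu_t$ and $\nu_t$ into their common part $\mu_t\wedge\nu_t$, of mass $1-d_t$, and a remainder of mass $d_t$. For any Borel set $E$, the common part contributes at most $\delta_i(1-d_t)$ to $|\nu_{t+1}(E)-\mu_{t+1}(E)|$, and the remainders contribute at most $d_t$. Hence $1-d_{t+1}\ge(1-\delta_i)(1-d_t)$. Since $d_0=0$, the sum (5) is at most
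$$\omega_i\sum_{t\ge0}\gamma^t\big(1-(1-\delta_i)^t\big)=\frac{\gamma\,\delta_i\,\omega_i}{(1-\gamma)(1-\gamma+\gamma\delta_i)}.\qquad∎$$

#### Proof of Theorem 2

All values below are averaged over the initial distribution. Put $J=\mathbb E\sum_t\gamma^t(u_t-y_t)^2$. By (4), $\mathbb E\,s_{t+1}=\frac13\mathbb E(u_t-y_t)^2$. Hence any profile under which $x_t=s_t$ almost surely for all $t$ satisfies
$$v_2=B=-J,\qquad v_1=-J+\frac6\gamma\Big(\mathbb E\,s_0+\frac\gamma3J\Big)=\frac6\gamma\,\mathbb E\,s_0+J.\tag{6}$$
The law of $y_0$ does not depend on agent 1's strategy, and $y_0^2+(1-y_0)^2\ge\frac12$. So against any strategy of agent 2,
$$\text{one of the constant strategies } u\equiv0,\ u\equiv1 \text{ gives } J\ge\tfrac14.\tag{7}$$

*Part (i).* Take a Markov NE. Replacing $x$ by $s$ in agent 2's strategy leaves the law of $(s_t,u_t,y_t)_{t\ge0}$ unchanged and removes the penalty $(x-s)^2$. So in equilibrium $x_t=s_t$ almost surely for all $t$.

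The null sets of the law of $s_t$ do not depend on the profile: this law is $\mu$ for $t=0$ and is equivalent to Lebesgue measure for $t\ge1$. Since agent 2's strategy is Markov, $x_t=s_t$ therefore still holds almost surely when agent 1 deviates. By (6), agent 1 is maximising $J$. By (7), $J\ge\frac14$ in equilibrium, so $v_2=B\le-\frac14$.

*Part (ii).* If agent 1's strategy is pure, agent 2 obtains $0$ by playing $x=s$ and setting $y$ equal to the action that agent 1's strategy prescribes. This contradicts $v_2\le-\frac14$.

*Part (iii).* In a pure subgame perfect equilibrium, the same reply gives agent 2 continuation value $0$ after every history. Since $R_2\le0$, the equilibrium must prescribe $x=s$ and $y=u$ after every history. Then $J=0$ in equilibrium, and (6) holds for every deviation of agent 1. By (7), agent 1 has a profitable deviation. ∎

#### Proof of Proposition 1

Take $\mathcal S=\{0,1\}$ and $\mathcal A_1=\mathcal A_2=[0,1]$. State $1$ is absorbing and $P(1|0,a)=\delta a^1$. For $\eta>0$, set
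$$\phi=-\eta a^1-(a^2-s)^2,\qquad R_1=\phi+\omega a^2,\qquad R_2=\phi.$$
Then $\delta_1=\delta$, $\omega_1=\omega$ and $\pi^\star(s)=(0,s)$. From state $0$, the deviation $a^1\equiv1$ gains
$$\omega\sum_{t\ge0}\gamma^t\big(1-(1-\delta)^t\big)-\frac{\eta}{1-\gamma}.$$
This tends to the right-hand side of (2) as $\eta\to0$. ∎

#### Proof of Theorem 3

Theorem 1(iii) shows that (ii) implies (i). For the converse, suppose that $\delta_i\omega_i>0$ for some $i$.

*Step 1: a reduction.* It suffices to find pure stationary profiles $\pi,\pi'$ with $\pi_{-i}=\pi'_{-i}$ and $D_i^\pi\ne D_i^{\pi'}$. Indeed, after exchanging them if necessary, $\Delta=D_i^{\pi'}(s)-D_i^\pi(s)$ is positive at some state $s$. Take the potential $\phi(\cdot,a)=-\eta\|a-\pi(\cdot)\|^2$ with $\eta>0$. Then $\pi$ is the unique optimal stationary policy of the dual MDP. By (1),
$$v_i^{\pi'}(s)-v_i^\pi(s)\ge\Delta-\frac{\eta\,(\operatorname{diam}\mathcal A)^2}{1-\gamma},$$
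which is positive for small $\eta$.

*Step 2: a set of states that agent $i$ can influence.* Since $\delta_i>0$, there are a state $z$ and joint actions $a,b$ with $a^{-i}=b^{-i}$ such that
$$\xi=P(\cdot|z,b)-P(\cdot|z,a)\neq0.$$
Since $\omega_i>0$, there is a joint action $c$ with $F_i(c^{-i})\ne F_i(a^{-i})$. The property $D_i^\pi\ne D_i^{\pi'}$ is unaffected by invertible affine changes of $F_i$. So, in constructing $\pi$ and $\pi'$, we may assume that $F_i(a^{-i})=0$ and $F_i(c^{-i})=1$.

Let $Q(\cdot|s)=P(\cdot|s,a)$ and $Q_c(\cdot|s)=P(\cdot|s,c)$, and put
$$\rho=\sum_{t\ge0}\gamma^t\xi Q^t,\qquad\lambda=\sum_{t\ge0}\gamma^t|\xi|Q^t.$$
For every bounded Borel $W$, telescoping gives
$$\int(W-\gamma QW)\,d\rho=\int W\,d\xi,\qquad\int(W-\gamma QW)\,d\lambda=\int W\,d|\xi|.\tag{8}$$
The first identity shows that $\rho\ne0$. Since $\rho(\mathcal S)=0$, the measure $\rho$ is not concentrated at $z$. As $|\rho|\le\lambda$, there is a density $h=d\rho/d\lambda$. We can therefore choose a Borel set $Z$, with $z\notin Z$ and $\lambda(Z)>0$, on which $h$ is nonzero and of constant sign.

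*Step 3: the two profiles.* By contraction, there is a bounded Borel $W\ge0$ satisfying
$$W=\max\{\gamma QW,\ 1+\gamma Q_cW\}\ \text{ on } Z,\qquad W=\gamma QW\ \text{ off } Z.$$
Let $\pi$ play $c$ at the states of $Z$ where the second term is the larger, and $a$ at all other states. Then $W$ solves the policy evaluation equation of $\pi$ with reward $F_i$, so $W=D_i^\pi$.

The function $g=W-\gamma QW$ is nonnegative and vanishes off $Z$. Also $W\ge\mathbf 1_Z$, so $W\ge\gamma^tQ^tW\ge\gamma^tQ^t\mathbf 1_Z$ for every $t$. Since $\lambda(Z)>0$, this gives $\int W\,d|\xi|>0$. By (8), $\int_Z g\,d\lambda>0$, and hence
$$\int W\,d\xi=\int_Z gh\,d\lambda\ne0.$$

Let $\pi'$ agree with $\pi$, except that it plays $b$ instead of $a$ at $z$. Then $\pi'_{-i}=\pi_{-i}$. If $D_i^{\pi'}$ were also equal to $W$, subtracting the two policy evaluation equations at $z$ would give $\gamma\int W\,d\xi=0$. Thus $D_i^{\pi'}\ne D_i^\pi$, and Step 1 applies. ∎
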